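\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Gradient Aggregation Over-the-Air with Many Devices:\\ The Exact Bandwidth--Power--Distortion Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the aggregation step of distributed stochastic gradient descent (DSGD) over a Gaussian multiple access channel (MAC). Each of $M$ devices holds an independent $d$-dimensional Gaussian gradient and has a fixed signal-to-noise ratio $P$, and only $s<d$ channel uses are available. Linear analog transmission leaves a normalized distortion of at least $1-s/d$, while the cut-set bound tends to zero as $M$ grows. We find the true many-device limit. For $P\ge e^4$ (17.4 dB), no code, linear or not, has limiting distortion below
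\[
1-\frac sd\Big(2-\frac{2}{\sqrt P}\Big).
\]
A superposition of lattice and analog signals approaches this value in high dimension whenever $s\le d/2$. At low power, we show that the best relative gain over linear transmission lies between $P/27$ and $P$. The converse shows that, as $M\to\infty$, an arbitrary code reveals no more than $s$ Gaussian statistics and one Gaussian vector observed modulo a lattice. An entropy inequality valid for every lattice then bounds the combined value of these two parts. As a consequence, we obtain the exact leading constant of the minimax error of over-the-air DSGD for a quadratic loss.
\end{abstract}

\section{Introduction}

In federated learning over a wireless channel, a parameter server (PS) minimizes a loss $F(\theta)=\E f(\theta,u)$ with data held by $M$ devices. An iteration of distributed stochastic gradient descent (DSGD) moves $\theta\in\R^d$ along the average of the $M$ local gradients. The PS needs only this average, and a multiple access channel (MAC) adds its inputs. Simultaneous analog transmission therefore delivers one coordinate of the average per channel use, however many devices take part.

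Models usually have more parameters than an iteration has channel uses. Amiri and G\"und\"uz \cite{AG} formulated learning over a Gaussian MAC with $s<d$ channel uses per iteration and a fixed power budget for each device. They proposed a digital scheme and an analog scheme, A-DSGD, and found experimentally that the analog one is better and that both improve as devices are added. Comparing two schemes does not tell us what the channel can do. We ask how much of the average gradient \emph{any} scheme can deliver with given bandwidth and power when there are many devices.

\subsection{Prior Works}

For the sum of independent Gaussian sources, Nazer and Gastpar \cite{NG} showed that uncoded transmission is optimal when $s=d$, and gave lattice codes for $s>d$. Related coding schemes exist for the difference of two correlated sources \cite{SV} and for noisy observations of a common source \cite{KZ}. For $s<d$, the cut-set bound on the normalized distortion is $(1+MP)^{-s/d}$. It vanishes as $M\to\infty$, and so leaves open every value between $0$ and the distortion $1-s/d$ of linear transmission.

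The learning literature has the same gap. Jha, Mayekar and Tyagi \cite{JMT} studied the optimality of analog gradient transmission for one device. For many devices, the bounds of Lee, Barnes and \"Ozg\"ur \cite{LBO} for estimation, and of Jha \cite{Jha} for convex optimization, are tight only up to factors that grow logarithmically in $M$. To our knowledge, the many-device optimum for $s<d$ was not known at any fixed positive power.

\subsection{Our Contributions}

Define
\begin{equation}\label{eq:kappa}
\kappa(P)\triangleq
\begin{cases}
1+P/27, & 0<P\le 9,\\
2-2/\sqrt P, & P\ge 9.
\end{cases}
\end{equation}
We first give a hybrid scheme, H-DSGD, in which each channel use removes as much error as $\kappa(P)$ noiseless coordinates of the average would (Theorem~\ref{thm:ach}). Our main result is the converse (Theorem~\ref{thm:conv}): for every $P\ge e^4$ and every $s,d$, no sequence of codes does better as $M\to\infty$. The encoders may be nonlinear and randomized, may differ across devices, and may change with $M$. For example, at 20~dB with $s=d/2$ and $d$ large, the optimal distortion is $0.1$, while linear schemes cannot go below $0.5$.

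We also show, for all $P$, that a channel use is worth at most $1+P$ coordinates. Thus linear transmission is nearly optimal at low power, although it is strictly suboptimal at every positive power. Finally, we turn these results into the exact minimax constant of DSGD for a quadratic loss (Theorem~\ref{thm:sgd}). We do not determine the exact optimum for $P<e^4$.

The scheme combines known ideas: lattice computation \cite{NG}, hybrid digital--analog superposition \cite{MP}, and packing several sums into one symbol at different amplitudes \cite{Jha}. The converse uses the entropy of Gaussian noise modulo a lattice, as in \cite{FTC}, a maximal correlation argument in the manner of \cite{Court}, and level sets of characteristic functions in the manner of \cite{Hal}. Its new steps are Propositions~\ref{prop:lattice} and~\ref{prop:codes}.

\subsection{Notations}

Logarithms are natural. We write $h$ for differential entropy, $\mathsf H$ for discrete entropy, and $\preceq$ for the positive semidefinite order. Given a positive definite $K$, $Z_K$ denotes a $\cN(0,K)$ vector. For a full-rank lattice $\Lambda\subset\R^r$, $Q_\Lambda(x)$ is the lattice point nearest to $x$, and $x\bmod\Lambda\triangleq x-Q_\Lambda(x)$. We identify the Voronoi cell with the torus $\R^r/\Lambda$.

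\section{System Model}

We begin with one iteration; Section~\ref{sec:sgd} treats the whole learning process. Device $m$ holds $g_m\sim\cN(0,I_d)$, independently of the other devices. It sends $x_m\in\R^s$, an arbitrary function of $g_m$, private randomness, and a random variable $\omega$ shared with all devices and the PS. The PS receives
\begin{equation}\label{eq:mac}
y=\sum_{m=1}^M x_m+z,\qquad z\sim\cN(0,I_s).
\end{equation}
The data, the noise and the sources of randomness are independent. The power constraint is $\E\|x_m\|^2\le sP$ for every $m$. In the notation of \cite{AG}, $P=\bar P/(s\sigma^2)$.

The PS estimates the normalized average $S\triangleq M^{-1/2}\sum_m g_m\sim\cN(0,I_d)$. We define the \emph{recovered energy} of a code as
\[
\cE\triangleq\E\big\|\E[S\mid y,\omega]\big\|^2 .
\]
The minimum mean squared error is $d-\cE$. Let $\cE_M(s,d,P)$ be the supremum of $\cE$ over all codes, and let
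\[
D_M(s,d,P)\triangleq1-\cE_M(s,d,P)/d
\]
be the optimal normalized distortion. Linear codes have $\cE\le s$, since the PS then sees $s$ statistics that are jointly Gaussian with $S$.

\section{Hybrid DSGD (H-DSGD)}

A sum of lattice points is a lattice point, so the gaps of a lattice stay empty no matter how many devices transmit. H-DSGD places a second, analog, sum in these gaps. That sum needs only constant power at the PS, and hence power $O(1/M)$ at each device.

\begin{theorem}\label{thm:ach}
For all $P,\varepsilon>0$ there are $s_0,M_0$ such that $\cE_M(s,d,P)\ge s(\kappa(P)-\varepsilon)$ whenever $s\ge s_0$, $M\ge M_0$ and $d\ge2s$.
\end{theorem}

\begin{proof}
Fix $N>1$ and $v\in(N,N^2)$. There are lattices that are simultaneously good for quantization and for Gaussian channel coding \cite{ELZ}. After scaling, this gives lattices $\Lambda\subset\R^r$ whose Voronoi cells $\mathcal V$ have second moment $v$ per dimension and satisfy $\Pr\{Z_{NI}\notin\mathcal V\}\to0$ as $r\to\infty$.

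Let $g_m',g_m''\in\R^r$ be two disjoint blocks of $g_m$, and $S',S''$ the corresponding blocks of $S$. Let $\omega_1,\dots,\omega_M$ be independent shared dithers, uniform on $\mathcal V$, and let $a=\sqrt{N^2-v}$. Over $r$ channel uses, device $m$ sends
\begin{equation}\label{eq:scheme}
x_m=Q_\Lambda(ag_m'+\omega_m)-\omega_m+\sqrt{\tfrac{N-1}{M}}\,g_m''.
\end{equation}
The first two terms add up to $ag_m'+e_m$, where $e_m$ is uniform on $\mathcal V$ and independent of $g_m$. The power per channel use is therefore $N^2+(N-1)/M$, and
\[
y=a\sqrt M\,S'+\sum_m e_m+w,\qquad w\triangleq\sqrt{N-1}\,S''+z\sim\cN(0,NI).
\]
The estimate $ay/(N^2\sqrt M)$ of $S'$ has error at most $v/N^2+1/M$ per coordinate.

The PS also computes $\hat w=(y+\sum_m\omega_m)\bmod\Lambda=w\bmod\Lambda$, and estimates $S''$ by $\sqrt{N-1}\,\hat w/N$. We have $\|\hat w-w\|\le2\|w\|\mathbf 1\{w\notin\mathcal V\}$, so the error per coordinate tends to $1/N$ as $r\to\infty$, uniformly in $M$. Taking $v$ close to $N$ and $r,M$ large, the recovered energy per channel use approaches $2-2/N$.

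For $P\ge9$, take $r=s$ and $N$ slightly below $\sqrt P$. For $P<9$, take $N=3$ and $r/s$ slightly below $P/9$. On each remaining channel use, send one new coordinate scaled by $M^{-1/4}$; its power and its error both vanish. The energy per channel use approaches $\frac P9\cdot\frac43+1-\frac P9=1+\frac P{27}$.
\end{proof}

\section{Optimality Analysis}

\subsection{Preliminaries}

Fix a full-rank lattice $\Lambda\subset\R^r$, and let $p_K$ be the density of $Z_K\bmod\Lambda$, which is smooth and positive on the torus. Define
\[
H(K)\triangleq2h(Z_K\bmod\Lambda),\qquad
J(K)\triangleq\int\frac{\nabla p_K\nabla p_K^T}{p_K},\qquad
\tau(K)\triangleq\tr\big(KJ(K)\big).
\]
Differentiating the periodized Gaussian density gives $\E[Z_K\mid Z_K\bmod\Lambda=u]=-K\nabla\log p_K(u)$. Hence
\begin{equation}\label{eq:KJK}
\Cov\big(\E[Z_K\mid Z_K\bmod\Lambda]\big)=KJ(K)K\preceq K .
\end{equation}
When $K=\diag(K_1,\dots,K_r)$ in an orthonormal basis, let $\eta_i(K)\triangleq K_iJ_{ii}(K)\in[0,1]$. Then $\sum_i\eta_i(K)=\tau(K)$, and the $i$-th coordinate of $Z_K$ has mean conditional variance $K_i(1-\eta_i(K))$ given $Z_K\bmod\Lambda$. One can read $\tau(K)$ as the number of dimensions of $Z_K$ that survive reduction modulo $\Lambda$.

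\begin{lemma}\label{lem:mono}
The gradient of $H$ is $J$. In the order $\preceq$, the function $H(K)$ is nondecreasing, while $\tau(K)$ and $H(tK)-H(K)$, for any $t\ge1$, are nonincreasing.
\end{lemma}

\begin{proof}
The heat equation $\mathrm dp_K=\frac12\tr(\mathrm dK\,\nabla^2p_K)$ and integration by parts give $\mathrm dH=\tr(J\,\mathrm dK)$. Since $J\succeq0$, $H$ is nondecreasing.

Let $Z=Z_K$, and obtain $Z'\sim\cN(0,tK)$ by adding independent Gaussian noise to $Z$. Let $U,U'$ be their reductions modulo $\Lambda$. For $a\in\R^r$, put $\phi(Z)=\E[a^TZ\mid U]$. Since $\E[Z\mid Z']=Z'/t$, and $Z\to U\to U'$ is a Markov chain,
\[
t^{-1}\E[a^TZ'\mid U']=\E[a^TZ\mid U']=\E[\phi(Z)\mid U'].
\]
The function $\phi$ has mean zero, so its Hermite expansion gives $\E\big(\E[\phi(Z)\mid Z']\big)^2\le t^{-1}\E\phi(Z)^2$. The same bound holds with $U'$ in place of $Z'$. By \eqref{eq:KJK}, this says $tJ(tK)\preceq J(K)$. Thus the gradient of $H(tK)-H(K)$ is negative semidefinite. Dividing this function by $\log t$ and letting $t\downarrow1$ gives the claim for $\tau$.
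\end{proof}

The next lemma limits the entropy that a vector of small variance can have modulo $\Lambda$. It assumes nothing about the lattice.

\begin{lemma}\label{lem:entropy}
Let $e\in\R^r$ be a random vector with $\E e_i^2=\sigma_i<\infty$ and with $h(e\bmod\Lambda)$ finite. For every positive diagonal matrix $L$,
\begin{equation}\label{eq:key}
2h(e\bmod\Lambda)-H(L)\le\sum_{i=1}^r\log\Big(1-\eta_i(L)+\frac{\sigma_i}{L_i}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $Z=Z_L$ be independent of $e$, let $U=Z\bmod\Lambda$, and put $W=e+Z-\E[Z\mid U]$. Given $U$, the variable $W\bmod\Lambda$ is a translate of $e\bmod\Lambda$. In particular, it is a function of $(e,U)$. Therefore
\begin{align*}
h(W\mid U)&=h(W\bmod\Lambda\mid U)+\mathsf H(W\mid W\bmod\Lambda,\,U)\\
&\ge h(e\bmod\Lambda)+\mathsf H(W\mid e,U)\\
&=h(e\bmod\Lambda)+h(Z)-h(U),
\end{align*}
where we used $\mathsf H(W\mid e,U)=\mathsf H(Z\mid U)=h(Z)-h(U)$. Also $\E W_i^2=\sigma_i+L_i(1-\eta_i(L))$. The bound $2h(W\mid U)\le\sum_i\log(2\pi\mathrm e\,\E W_i^2)$ now gives \eqref{eq:key}.
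\end{proof}

\begin{lemma}\label{lem:scalar}
Let $0<\mu\le e^{-2}$, $t=e/\mu$, $c_1=1-\mu\log t$ and $c_2=1-2\mu\log t$. Then $c_2>0$. Moreover, for every $p>0$ and $\rho\in[0,1]$ there is $b>0$ such that, with $\sigma=p-2b\sqrt{p\rho}+b^2$ and $L=\min\{1,b^2/t\}$,
\begin{equation}\label{eq:scalar}
\rho-\mu^3p+c_1-c_2(1-\eta)+\mu\log\Big(1-\eta+\frac\sigma L\Big)\le2-3\mu,\qquad\forall\eta\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

\subsection{A Trade-off for All Lattices}

The lattice in \eqref{eq:scheme} should be fine in order to quantize $g_m'$, and coarse in order to leave room for $S''$. We now quantify this conflict for every lattice and every quantizer. Call a pair $(\alpha,\lambda)$ \emph{admissible} if
\[
(\alpha,\lambda)=(1,1)\qquad\text{or}\qquad(\alpha,\lambda)=(2-3\mu,\ \mu^3)\ \text{ for some }0<\mu\le e^{-2}.
\]
In both cases $\alpha\ge1$.

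\begin{proposition}\label{prop:lattice}
Let $g\sim\cN(0,I_d)$. Let $f\in\R^r$ have mean zero and finite, nonsingular covariance, with $f\bmod\Lambda$ independent of $g$. Let $Af$ be the best linear estimate of $g$ from $f$. For every matrix $N\succeq I$ and every admissible pair,
\begin{equation}\label{eq:tradeoff}
\E\|Af\|^2+\tr\big((N-I)J(N)\big)\le\alpha r+\lambda\,\E\|f\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
We may assume $d\ge r$ by appending independent coordinates to $g$. Choose orthonormal bases from the singular value decomposition of $A$, so that $(Af)_i=A_if_i$ for $i\le r$ and the other coordinates of $Af$ vanish. Choose signs so that $\E f_ig_i\ge0$. Put $p_i=\E f_i^2$ and $\rho_i=(\E f_ig_i)^2/p_i$. Then
\begin{equation}\label{eq:top}
\E\|Af\|^2=\sum_i\big(2A_i\E f_ig_i-A_i^2p_i\big)\le\sum_i\rho_i .
\end{equation}
Given positive numbers $b_i$, let $e_i=b_ig_i-f_i$ and $K=\diag(b_i^2)$. Modulo $\Lambda$, the vector $e$ is $Z_K$ plus an independent shift, so $2h(e\bmod\Lambda)\ge H(K)$. Lemma~\ref{lem:entropy} gives
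\begin{equation}\label{eq:key2}
H(K)-H(L)\le\sum_i\log\Big(1-\eta_i(L)+\frac{\sigma_i}{L_i}\Big),\qquad
\sigma_i=p_i-2b_i\sqrt{p_i\rho_i}+b_i^2 .
\end{equation}

\emph{The pair $(1,1)$.} Take $L=K$ and $b_i^2=\min\{1,p_i/\rho_i\}$. If $p_i\le\rho_i$, then $\sigma_i/L_i=1-\rho_i$. Otherwise $\sigma_i/L_i\le1+p_i-2\rho_i$. By \eqref{eq:key2} and $\log x\le x-1$, we get $\sum_i\rho_i+\tau(L)\le r+\sum_ip_i$. Since $L\preceq I\preceq N$, Lemma~\ref{lem:mono} gives $\tr((N-I)J(N))\le\tau(N)\le\tau(L)$. This proves \eqref{eq:tradeoff}.

\emph{The pair $(2-3\mu,\mu^3)$.} Take $t,c_1,c_2$ from Lemma~\ref{lem:scalar}, and put $\delta=r-\tau(N)$. We first work in an eigenbasis of $N$. Consider the path $N(u)=\diag(\min\{N_i,e^u\})$ for $0\le u\le\log t$. It starts at $I$ and stays below both $N$ and $tI$. By Lemma~\ref{lem:mono}, for almost every $u$,
\[
\frac{\mathrm d}{\mathrm du}H(N(u))=\sum_{i:N_i>e^u}\eta_i(N(u))
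\ge\#\{i:N_i>e^u\}-\big(r-\tau(N(u))\big)\ge\#\{i:N_i>e^u\}-\delta .
\]
Integrating,
\[
\sum_i\log\min\{N_i,t\}\le H(tI)-H(I)+\delta\log t .
\]
For $x\ge1$ we have $1-1/x\le c_1+\mu\log\min\{x,t\}$. Indeed, the right side is $1$ if $x\ge t$, and otherwise it is $1-\mu+\mu\log(\mu x)\ge1-1/x$. Hence
\begin{align}
\tr\big((N-I)J(N)\big)&=\sum_i\eta_i(N)(1-1/N_i)
\le c_1(r-\delta)+\mu\sum_i\log\min\{N_i,t\}\nonumber\\
&\le c_1r-c_2\delta+\mu\big(H(tI)-H(I)\big).\label{eq:bottom}
\end{align}

This bound does not depend on the basis, so we return to the basis of \eqref{eq:top}. Choose $b_i$ and $L_i$ by applying Lemma~\ref{lem:scalar} to $(p_i,\rho_i)$. Then $L\preceq I\preceq N$ and $tL\preceq K$, and Lemma~\ref{lem:mono} gives
\[
\delta\ge\sum_i(1-\eta_i(L)),\qquad H(tI)-H(I)\le H(tL)-H(L)\le H(K)-H(L).
\]
Insert these bounds and \eqref{eq:key2} into \eqref{eq:bottom}, add \eqref{eq:top}, and subtract $\mu^3\sum_ip_i$. The result is a sum of $r$ terms of the form \eqref{eq:scalar}, which proves \eqref{eq:tradeoff}.
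\end{proof}

\subsection{Optimal Distortion}

An arbitrary code need not use a lattice. However, when many independent inputs are added, fine structure in their sum survives only at frequencies that are almost periods of nearly all the inputs. These frequencies form a lattice in the limit. This allows us to transfer Proposition~\ref{prop:lattice} to all codes.

\begin{proposition}\label{prop:codes}
Fix $s$, $d$ and an admissible pair $(\alpha,\lambda)$. There is a sequence $\varepsilon_M\to0$ such that every $M$-device code satisfies
\begin{equation}\label{eq:lagr}
\cE\le\alpha s+\lambda\Pi+\varepsilon_M,\qquad\text{where }\ \Pi\triangleq\frac1M\sum_m\E\|x_m\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:codes}.
\end{proof}

\begin{theorem}\label{thm:conv}
For all $s,d\ge1$ and $P\ge e^4$,
\[
\limsup_{M\to\infty}\cE_M(s,d,P)\le s\Big(2-\frac2{\sqrt P}\Big).
\]
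For every $P>0$, the left side is at most $s(1+P)$.
\end{theorem}

\begin{proof}
Use $\Pi\le sP$ in \eqref{eq:lagr}, first with $\mu=P^{-1/2}$ and then with the pair $(1,1)$.
\end{proof}

Theorems~\ref{thm:ach} and~\ref{thm:conv} together give the optimal distortion.

\begin{corollary}
For every bandwidth ratio $\beta\in(0,1/2]$ and every $P\ge e^4$,
\[
\lim_{d\to\infty}\liminf_{M\to\infty}D_M(\lfloor\beta d\rfloor,d,P)
=\lim_{d\to\infty}\limsup_{M\to\infty}D_M(\lfloor\beta d\rfloor,d,P)
=1-2\beta+\frac{2\beta}{\sqrt P}.
\]
\end{corollary}

\begin{remark}
The first experiment in \cite{AG} has $P=500/3925\approx0.13$. At that power, Theorem~\ref{thm:conv} shows that no code recovers over 13\% more energy than linear transmission in the many-device limit of our model. At 20~dB the attainable gain is 80\%.
\end{remark}

\section{Optimal Convergence Rate}\label{sec:sgd}

We now consider $T$ iterations with the loss $f(\theta,u)=\frac12\|\theta-u\|^2$, where $u\sim\cN(\theta^*,I_d)$ and $\theta^*\in[-1,1]^d$ is unknown. At iteration $t$, device $m$ draws a fresh sample $u_m(t)$ and computes the stochastic gradient $\theta_t-u_m(t)$. It then transmits $x_m(t)$ over $s$ uses of the channel \eqref{eq:mac}.

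As in \cite{AG}, the downlink is free. The point $\theta_t$ and the encoders may therefore depend on all outputs of earlier iterations and on shared randomness. Apart from these, $x_m(t)$ may be any function of the current gradient and of fresh private randomness. Power is constrained only on average over iterations: $\frac1T\sum_t\E\|x_m(t)\|^2\le sP$ for all $m$ and $\theta^*$. Let $\mathcal R(M,T)$ be the minimax value of $\E\|\hat\theta-\theta^*\|^2$ over all such protocols and all final estimates $\hat\theta$.

\begin{theorem}\label{thm:sgd}
Let $P\ge e^4$. For all $s$, $d$ and $T$,
\[
\liminf_{M\to\infty}MT\,\mathcal R(M,T)\ge\frac{d^2}{s\,(2-2/\sqrt P)} .
\]
For every $\varepsilon\in(0,1)$, all sufficiently large $s$ and all $d\ge2s$,
\[
\limsup_{T\to\infty}\limsup_{M\to\infty}MT\,\mathcal R(M,T)\le\frac{d^2}{s\,(2-2/\sqrt P-\varepsilon)} .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sgd}.
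\end{proof}

With an error-free link the risk is asymptotically $d/(MT)$. In this regime the channel thus slows learning by the factor $d/(s\kappa(P))$, and no allocation of power across iterations reduces this factor.

\section{Conclusions}

We have determined the optimal distortion of over-the-air gradient aggregation with many devices, for bandwidth ratios up to $1/2$ and every power $P\ge e^4$. A channel use is worth $2-2/\sqrt P$ coordinates of the average, and the same quantity sets the minimax error of DSGD for a quadratic loss.

Three limitations remain. We conjecture, but have not proved, that \eqref{eq:kappa} is also optimal for $P<e^4$. The converse lets $M$ grow with $s$ and $d$ fixed, and is not claimed to be uniform in the dimensions. Finally, it does not cover encoders that revisit the same data after receiving feedback, as error accumulation does.

\appendices

\section{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}

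Since $\mu\log(e/\mu)$ increases on $(0,1)$ and $e^2>7$, we have $c_2\ge1-6e^{-2}\ge e^{-2}\ge e^2\mu^2$.

Let $q=\max\{\sigma/L,\mu/c_2\}$. The function $\zeta\mapsto-c_2\zeta+\mu\log(\zeta+q)$ is nonincreasing for $\zeta\ge0$. The left side of \eqref{eq:scalar} is therefore at most
\[
\rho-\mu^3p+1+\mu\log(q/t).
\]
If $q=\mu/c_2$, this is at most $2+\mu\log(\mu^2/(ec_2))\le2-3\mu$. It remains to treat $q=\sigma/L$. Put $x=\sqrt{p/t}$ and $v=\sigma/\min\{t,b^2\}$. We must choose $b$ so that
\begin{equation}\label{eq:goal}
\Phi\triangleq\rho-e\mu^2x^2+\mu\log v\le1-3\mu .
\end{equation}
We repeatedly use $\mu\log\zeta-a\zeta\le\mu\log(\mu/a)-\mu$ for $a>0$. In particular, since $\log\mu\le-2$,
\begin{align}
\rho+\mu\log(1-\rho)&\le1-\mu+\mu\log\mu\le1-3\mu,\label{eq:a1}\\
\mu\log\zeta-e\mu^2\zeta&\le-2\mu-\mu\log\mu .\label{eq:a2}
\end{align}

\emph{Case 1: $x^2\rho\ge1$.} Take $b^2=p\rho\ge t$. Then $v=x^2(1-\rho)$. Adding the first inequality of \eqref{eq:a1} to \eqref{eq:a2} with $\zeta=x^2$ gives \eqref{eq:goal}.

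\emph{Case 2: $x^2\le\rho$.} Take $b^2=p/\rho\le t$. Then $v=1-\rho$, and \eqref{eq:a1} gives \eqref{eq:goal}.

\emph{Case 3: $\rho<x^2<1/\rho$.} Take $b^2=t$, so that $v=1-\rho+(x-\sqrt\rho)^2$.

If $\rho\le1/2$, use $v\le1+x^2$ and \eqref{eq:a2} with $\zeta=1+x^2$:
\[
\Phi+3\mu\le\tfrac12+e\mu^2+\mu\log(e/\mu)\le\tfrac12+e^{-3}+3e^{-2}<1 .
\]
If $\rho>1/2$, put $\zeta=1-\rho$. Then $v\le\zeta/\rho$, $\log(1/\rho)\le1.4\zeta$ and $x^2\ge1-\zeta$. Since $e\mu<0.4$,
\[
\Phi\le1-e\mu^2-(1-1.8\mu)\zeta+\mu\log\zeta
\le1-\mu+\mu\log\mu-\mu\big(e\mu+\log(1-1.8\mu)\big).
\]
The last bracket is nonnegative, because $1.8\mu<1/4$ implies $-\log(1-1.8\mu)\le2.4\mu$. This proves \eqref{eq:goal}.

\section{Proof of Proposition \ref{prop:codes}}\label{app:codes}

By conditioning on $\omega$, we may assume that there is no shared randomness. A code is then a list of independent pairs $(g_m,x_m)$ with $g_m\sim\cN(0,I_d)$. Constants denoted by $C$ do not depend on $M$.

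\subsection{Reduction to Bounded Inputs}

Suppose that, for every $B$, \eqref{eq:lagr} holds for codes with $\|x_m\|\le B$, with an error term $\varepsilon_M(B)\to0$. Consider any code. We may assume $\Pi\le d/\lambda$, since $\cE\le d$. Let $\mathcal A_m=\{\|x_m\|>B\}$ and $\pi_m=\Pr(\mathcal A_m)$. The average of the $\pi_m$ is at most $d/(\lambda B^2)$. Tell the PS which events $\mathcal A_m$ occur, and the corresponding inputs.

Define new vectors $g_m^*$, independently across devices, as follows. On $\mathcal A_m$, draw $g_m^*$ afresh from $\cN(0,I_d)$. Outside $\mathcal A_m$, set $g_m^*=g_m$ with probability $1-\pi_m$, and otherwise draw $g_m^*$ from the law of $g_m$ given $\mathcal A_m$. Conditionally on the side information, the $g_m^*$ are independent $\cN(0,I_d)$ vectors. Also $\Pr\{g_m^*\ne g_m\}\le2\pi_m$. By Cauchy--Schwarz, their normalized sum $S^*$ satisfies
\[
\E\|S-S^*\|^2=\frac1M\sum_m\E\|g_m-g_m^*\|^2\le\frac CM\sum_m\sqrt{\pi_m}\le\frac CB ,
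\]
with constants depending only on $d$ and $\lambda$.

After the revealed inputs are subtracted from $y$, each value of the side information defines a code for $S^*$ with inputs bounded by $B$. The average power of these codes is at most $\Pi$. Hence $\cE\le\alpha s+\lambda\Pi+\varepsilon_M(B)+CB^{-1/2}$. Letting $M\to\infty$ and then $B\to\infty$ proves the proposition.

It therefore suffices to take a sequence of codes with $\|x_m\|\le B$ and $M\to\infty$, and to find a subsequence along which $\limsup(\cE-\lambda\Pi)\le\alpha s$. We pass to subsequences freely. We also assume $\E x_m=0$, since centering preserves $\cE$, does not increase $\Pi$, and at most doubles $B$.

\subsection{The Lattice of a Code Sequence}

Rotate the channel coordinates so that $\Sigma=\Cov(y)\succeq I$ is diagonal, and assume that each diagonal entry converges in $[1,\infty]$. Write $\R^s=E_0\oplus E_1$, where $E_0$ collects the coordinates with finite limits. Superscripts $(0)$ and $(1)$ denote the two components.

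Let $\varphi_m$ be the characteristic function of $x_m$, let $x_m'$ be an independent copy of $x_m$, and put
\[
\Psi(\xi)\triangleq\sum_m\big(1-|\varphi_m(\xi)|^2\big)=\frac12\sum_m\E\big|1-e^{i\xi^T(x_m-x_m')}\big|^2 .
\]
The function $\sqrt\Psi$ is even and subadditive. We have $1-\cos a\le a^2/2$ always, and $1-\cos a\ge a^2/3$ for $|a|\le2$. Hence
\begin{equation}\label{eq:quad}
\Psi(\xi)\le\xi^T\Sigma\xi\ \ \text{for all }\xi,\qquad
\xi^T\Sigma\xi\le\tfrac32\Psi(\xi)+\|\xi\|^2\ \ \text{for }\|\xi\|\le1/B .
\end{equation}

Let $\mathcal L$ be the set of limits of sequences $\xi_M\in E_1$ with $\Psi(\xi_M)$ bounded. By a diagonal argument we may assume that, for each integer $j\ge1$, the distance functions of the sets $\{\xi\in E_1:\Psi(\xi)\le j\}$ converge pointwise. Then $\mathcal L$ also contains all subsequential limits of such sequences.

By subadditivity, $\mathcal L$ is a group. By \eqref{eq:quad}, it has no nonzero point of norm less than $1/B$. It is therefore a lattice of some rank $r\le\dim E_1$. Let the rows of $\Xi\in\R^{r\times s}$ be a basis of $\mathcal L$. Choose matrices $\Xi_M\to\Xi$ whose rows lie in $E_1$ and have bounded $\Psi$. If $r=0$, all $r$-dimensional objects below are absent.

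Boundedness of $\Psi$ on these rows gives $\sum_m\E\operatorname{dist}^2\big(\Xi_M(x_m-x_m'),2\pi\Z^r\big)\le C$. Fix for each $m$ a value of $x_m'$ that is no worse than the average, round, and center the rounding error. We obtain
\begin{equation}\label{eq:split}
\Xi_Mx_m=\ell_m+w_m,\qquad\sum_m\E\|w_m\|^2\le C .
\end{equation}
Here $\ell_m$ and $w_m$ are zero-mean functions of $x_m$, and $\ell_m$ lies in a deterministic coset of $2\pi\Z^r$. Define
\[
V_M=\Sigma^{-1/2}y,\qquad U_M=\Big(\sum_mw_m+\Xi_Mz\Big)\bmod2\pi\Z^r .
\]
Modulo $2\pi\Z^r$, $U_M$ equals $\Xi_My$ plus a constant. Thus both $V_M$ and $U_M$ are functions of $y$.

\subsection{The Limiting Distribution}

Put
\[
\Gamma_M=\sum_m\Big(M^{-1/2}g_m\mathbf 1\{\|g_m\|\le M^{1/4}\},\ (\Sigma^{-1/2}x_m)^{(1)}\Big),\qquad
R_M=\sum_m\big(w_m,\ x_m^{(0)}\big).
\]
Both are sums of independent centered vectors with bounded total variance. The summands of $\Gamma_M$ tend to zero uniformly, and $\Gamma_M-(S,V_M^{(1)})\to0$ in $L^2$. We may assume that $(\Gamma_M,R_M)$ converges in law to some $(\Gamma,R)$ and that its covariance matrix converges. By the central limit theorem, $\Gamma=(S_\infty,V^{(1)})$ is Gaussian with the limiting covariance. Each of its two blocks has identity covariance.

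The limiting joint covariance matrix is positive semidefinite. Hence there is a matrix $G$ with $\Cov(R_M-G\Gamma_M,\Gamma_M)\to0$. We claim that $R'\triangleq R-G\Gamma$ is independent of $\Gamma$.

Fix a linear functional of $\Gamma_M$ and one of $R_M-G\Gamma_M$, with summands $a_m$ and $b_m$. Then $|a_m|\le\epsilon_M\to0$, $\sum_m\E(a_m^2+b_m^2)\le C$ and $\sum_m\E a_mb_m\to0$. Let $\nu_m=\E e^{ia_m}\,\E e^{ib_m}$ and $\delta_m=\E e^{i(a_m+b_m)}-\nu_m$. We have
\[
\delta_m+\E a_mb_m=\E\big[(e^{ia_m}-\E e^{ia_m})(e^{ib_m}-1-ib_m)\big]+\E\big[(e^{ia_m}-1-ia_m)\,ib_m\big],
\]
whose modulus is at most $\epsilon_M\E(b_m^2+|a_mb_m|)$. Thus $\sum\delta_m\to0$, $\sum|\delta_m|\le C$ and $\max|\delta_m|\to0$. Also $\sum|1-\nu_m|\le C$, and
\[
\nu_m+\delta_m-\nu_me^{\delta_m}=O\big(|\delta_m|(|1-\nu_m|+|\delta_m|)\big).
\]
Telescoping gives $\prod(\nu_m+\delta_m)-\prod\nu_m\to0$, which proves the claim.

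Consequently $(S,V_M,U_M)$ converges in law to $(S_\infty,V,U)$, where
\begin{equation}\label{eq:limit}
V^{(0)}=\Sigma_0^{-1/2}\big(G_0\Gamma+R_0'+z^{(0)}\big),\qquad
U=\big(G_1\Gamma+R_1'+\Xi z\big)\bmod2\pi\Z^r .
\end{equation}
Here $G_0,G_1$ and $R_0',R_1'$ are the corresponding blocks of $G$ and $R'$, and $\Sigma_0$ is the limit of $\Sigma$ on $E_0$. The variables $\Gamma,R',z^{(0)},z^{(1)}$ are independent, and $\Xi z$ depends only on $z^{(1)}$.

\subsection{The Limit Retains All the Recovered Energy}

Convergence in law does not by itself control conditional expectations. We use a local limit argument to prove
\begin{equation}\label{eq:energy}
\cE\longrightarrow\E\big\|\E[S_\infty\mid V,U]\big\|^2 .
\end{equation}

Let $\chi$ be the constant $1$ or a coordinate of $S$, and let $\chi_\infty$ be its counterpart in the limit. Let $q_\chi$ be the density of the signed measure $\E[\chi\mathbf 1\{y\in\cdot\}]$. Its Fourier transform satisfies
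\begin{equation}\label{eq:fourier}
\big|\E[\chi e^{i\xi^Ty}]\big|\le Ce^{-\|\xi\|^2/2-\Psi(\xi)/4}.
\end{equation}
For $\chi=1$, this follows from $\prod_m|\varphi_m|\le e^{-\Psi/2}$. For $\chi=S_k$, we use $|\E[g_{m,k}e^{i\xi^Tx_m}]|\le(1-|\varphi_m|^2)^{1/2}$ and Cauchy--Schwarz over $m$. This gives the bound $\sqrt\Psi\,e^{(1-\Psi-\|\xi\|^2)/2}$, which implies \eqref{eq:fourier}.

Two points of $\{\Psi\le j\}$ in a ball of radius $1/(2B)$ differ by a vector $\xi$ with $\xi^T\Sigma\xi\le6j+B^{-2}$, by subadditivity and \eqref{eq:quad}. The volume of $\{\Psi\le j\}$ within any such ball is therefore at most $Cj^{s/2}/\sqrt{\det\Sigma}$ for $j\ge1$. Summing over level sets and over a covering of $\R^s$ by balls gives
\[
\sqrt{\det\Sigma}\int e^{-\|\xi\|^2/4-\Psi(\xi)/8}\,\mathrm d\xi\le C .
\]
Hence, after multiplication by $\sqrt{\det\Sigma}$, the integral of \eqref{eq:fourier} is at most $C$ over $\R^s$. It is at most $Ce^{-j/8}$ outside $\Omega_j=\{\xi:\Psi(\xi)\le j,\ \|\xi\|\le j\}$.

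Next, for each $j$ there is $j'\ge j$ such that, for all large $M$,
\begin{equation}\label{eq:arcs}
\Omega_j\subset\big\{\Xi_M^Tn+\Sigma^{-1/2}\zeta:\ n\in\Z^r,\ \|n\|\le j',\ \|\zeta\|\le j'\big\}.
\end{equation}
If not, there is a sequence $\xi_M\in\Omega_j$ for which the smallest possible $j'$ tends to infinity. The components $\xi_M^{(0)}$ have bounded $\Sigma$-norm, so $\Psi(\xi_M^{(1)})$ is bounded. Along a subsequence, $\xi_M^{(1)}\to\Xi^Tn$ for some $n\in\Z^r$. Then $\xi_M^{(1)}-\Xi_M^Tn$ tends to zero and has bounded $\Psi$. By \eqref{eq:quad} it has bounded $\Sigma$-norm, which is a contradiction. For large $M$, the pieces in \eqref{eq:arcs} with different $n$ are disjoint, because their $E_1$-components shrink to distinct points.

Fourier inversion now gives, uniformly in the channel output $\bar y$,
\[
\sqrt{\det\Sigma}\;q_\chi(\bar y)=\frac1{(2\pi)^s}\sum_{\|n\|\le j'}\int_{\|\zeta\|\le j'}
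e^{-in^TU_M(\bar y)-i\zeta^TV_M(\bar y)}\,\E\big[\chi e^{in^TU_M+i\zeta^TV_M}\big]\,\mathrm d\zeta+O(e^{-j/8}).
\]
The expectations converge boundedly to $\E[\chi_\infty e^{in^TU+i\zeta^TV}]$. By Fatou's lemma, this limit is absolutely integrable over $\Z^r\times\R^s$. Hence the measure $\E[\chi_\infty\mathbf 1\{(V,U)\in\cdot\}]$ has a bounded continuous density $q_\chi^\infty$ with respect to Lebesgue measure times normalized Haar measure. Letting $M\to\infty$ and then $j\to\infty$, we get
\[
\sup_{\bar y}\Big|\sqrt{\det\Sigma}\;q_\chi(\bar y)-q_\chi^\infty\big(V_M(\bar y),U_M(\bar y)\big)\Big|\to0 .
\]
We have $\E[S_k\mid y]=q_{S_k}(y)/q_1(y)$, and $q_1^\infty(V,U)>0$ almost surely. So $\E[S\mid y]$ converges in law to $\E[S_\infty\mid V,U]$. Its fourth moment is at most $\E\|S\|^4$, which does not depend on $M$. This proves \eqref{eq:energy}.

\subsection{Applying the Lattice Trade-off}

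In the limit model \eqref{eq:limit}, reveal $R'$, $z^{(0)}$ and the $s$ Gaussian statistics $Y=(V^{(1)},G_0\Gamma)$. This determines $V$, and can only increase the recovered energy. Let $D=(\Xi\Xi^T)^{-1/2}$, $\Lambda=2\pi D\Z^r$ and $W=D(G_1\Gamma-\E[G_1\Gamma\mid Y])$. Given what was revealed, observing $U$ is equivalent to observing
\[
U'=(W+D\Xi z)\bmod\Lambda .
\]
The vector $W+D\Xi z$ is Gaussian with covariance $N=I+\Cov(W)$, and it is independent of $Y$. Put $Q=\Cov(S_\infty,W)$, so that $Q^TQ\preceq N-I$. The conditional mean of $S_\infty$ given all these observations is
\[
\E[S_\infty\mid Y]+QN^{-1}\E[W+D\Xi z\mid U'],
\]
and the two terms are independent. By \eqref{eq:KJK} and \eqref{eq:energy},
\begin{equation}\label{eq:two}
\lim\cE\le\E\big\|\E[S_\infty\mid Y]\big\|^2+\tr\big((N-I)J(N)\big).
\end{equation}

It remains to relate $Y$ to the lattice parts in \eqref{eq:split}. The smallest eigenvalue of $\Delta_M=\Xi_M\Sigma\,\Xi_M^T$ tends to infinity. The matrix $O_M=\Delta_M^{-1/2}\Xi_M\Sigma^{1/2}$ has orthonormal rows in $E_1$, and we may assume $O_M\to O$. By \eqref{eq:split},
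\begin{equation}\label{eq:close}
O_MV_M-\Delta_M^{-1/2}\sum_m\ell_m\to0\quad\text{in }L^2 .
\end{equation}
Choose a device $m$ uniformly at random and let $(g,f)=(g_m,D\ell_m)$. Then $f\bmod\Lambda$ depends only on $m$, and so is independent of $g$. By \eqref{eq:close}, $\Cov(f)$ is nonsingular for large $M$. Since $D\Xi$ has orthonormal rows, \eqref{eq:split} also gives $\E\|f\|^2\le\Pi+o(1)$.

By independence across devices, $(g,f)$ has the same covariance matrix as $(S,M^{-1/2}D\sum_m\ell_m)$. The energy of a best linear estimate does not change under invertible linear maps of the observation. Hence \eqref{eq:close} shows that the term $\E\|Af\|^2$ of Proposition~\ref{prop:lattice} converges to $\E\|\E[S_\infty\mid OV]\|^2$.

The linear span of the coordinates of $Y$ contains the $r$ orthonormal coordinates of $OV$, and has at most $s-r$ further dimensions. Each further dimension adds at most $1$ to the recovered energy, since $\Cov(S_\infty)=I$. Combining this with \eqref{eq:two} and Proposition~\ref{prop:lattice},
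\[
\limsup(\cE-\lambda\Pi)\le(s-r)+\alpha r\le\alpha s .
\]
This completes the proof of Proposition~\ref{prop:codes}.

\section{Proof of Theorem \ref{thm:sgd}}\label{app:sgd}

\emph{Lower bound.} Let $S(t)=M^{-1/2}\sum_m(u_m(t)-\theta^*)$. Let $\mathcal F_t$ be generated by the shared randomness and the outputs of the first $t$ iterations. The score of the transcript is the conditional expectation of the score $\sqrt M\sum_tS(t)$ of the data. Given $\mathcal F_t$, later outputs are independent of the samples of iteration $t$. The score of the transcript is therefore $\sqrt M\sum_t\E[S(t)\mid\mathcal F_t]$, a sum of martingale differences.

Given $\theta^*$ and $\mathcal F_{t-1}$, iteration $t$ is a code for $S(t)$. Apply Proposition~\ref{prop:codes} with $\mu=P^{-1/2}$, take expectations, and sum over $t$ using the power constraint. The Fisher information matrix $\mathcal I(\theta^*)$ of the transcript then satisfies
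\[
\tr\mathcal I(\theta^*)\le MT\big(s\kappa(P)+\varepsilon_M\big)\qquad\text{for all }\theta^*.
\]
For the prior $\prod_k\cos^2(\pi\theta_k/2)$ on $[-1,1]^d$, the van Trees inequality \cite{GL} states that the Bayes risk is at least $d^2/(\E\tr\mathcal I+\pi^2d)$. This proves the first claim.

\emph{Upper bound.} Implied constants may depend on $s,d,P$, but not on $M$, $T$ or $\theta^*$. During the first $T_0=\lceil T^{3/4}\rceil$ iterations, the devices cycle through the coordinates of their samples and send them scaled by $\sqrt{P/2}$. Averaging gives an unbiased Gaussian estimate $\hat\theta_0$. The vector $w=\sqrt M(\theta^*-\hat\theta_0)$ satisfies $\E\|w\|^4=O(T_0^{-2})=o(1/T)$.

In each remaining iteration, the devices apply a fresh shared uniform rotation to $u_m(t)-\hat\theta_0\sim\cN(w/\sqrt M,I)$. They then use the code of Theorem~\ref{thm:ach}, designed for a power slightly below $P$ and with $\cE\ge s(\kappa(P)-\varepsilon)$. The nonzero mean changes the power of this code by $O(1/M)$, so the constraint holds for large $M$.

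Let $S$ be the normalized sum of these vectors, and let $\psi$ be its conditional-mean estimate, computed as if $w=0$. Put $\gamma=\cE/d$. Under $w=0$ we have $\E\psi=0$, $\E[\psi S^T]=\gamma I$, $\E\|\psi\|^2=\gamma d$ and $\E\|\psi\|^4=O(1)$. The likelihood ratio of a general $w$ to $w=0$ is $\exp(w^TS-\|w\|^2/2)$. By Cauchy--Schwarz, for $\|w\|\le1$,
\[
\E[\psi\mid w]=\gamma w+O(\|w\|^2),\qquad\E[\|\psi\|^2\mid w]=\gamma d+O(\|w\|).
\]
Average the $T-T_0$ values of $\psi/\gamma$, which are independent given $w$, and let $\hat w$ be the projection of this average onto the unit ball. On $\{\|w\|\le1\}$ the projection does not increase the error. On $\{\|w\|>1\}$ we have $\|\hat w-w\|^2\le4\|w\|^4$. Hence
\[
\E\|\hat w-w\|^2\le\frac{d/\gamma+O(\E\|w\|)}{T-T_0}+O(\E\|w\|^4)=\frac{d^2}{\cE\,T}\,(1+o(1)).
\]
The estimate $\hat\theta=\hat\theta_0+\hat w/\sqrt M$ proves the second claim.

\end{document}
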